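\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bmu}{\bar{\mu}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{The limits of generalization through variance:\\
what proxy score noise can generate as the cutoff vanishes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can the noise in the denoising score matching target fill the gaps between training examples? Vastola (2025) proposed that it does, and described its effect through the covariance function, or `V-kernel', of the learned score. We determine how far this mechanism can go for the probability flow ODE on a finite training set, in the limit of a vanishing time cutoff $\epsilon$. We assign each unbiased ensemble of score estimators a budget: the rank of its V-kernel times the largest ratio of its variance to that of the target. If the budget is $e^{o(1/\epsilon^2)}$, then almost surely every trajectory converges to one of finitely many points, namely the training examples and certain circumcenters of them. Converging to any other point $y$ requires a budget of $e^{(\Lambda(y)-o(1))/\epsilon^2}$ along a sequence of cutoffs, for an explicit geometric quantity $\Lambda(y)>0$. This exponent is exact. At every point of the data's affine hull we attain it with a specially constructed Gaussian ensemble, whose pointwise covariance is any prescribed positive multiple of the target's. For the circumcenters, bounded rank suffices. Correlations in time are essential: the white-in-time V-kernel of Vastola's naive estimator generates only training examples in the limit, at every noise strength.
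\end{abstract}

\section{Introduction}

A diffusion model that learns the score of its training set exactly will reproduce that training set. Any new samples it makes must therefore come from error. \citet{vastola2025} singled out one source of error. The target of denoising score matching (DSM; \citealp{vincent2011}), called the `proxy score', is noisy, and its covariance is concentrated on the boundaries between training examples (see also \citealp{xu2023}). He described the resulting fluctuations of the learned score by a covariance function called the V-kernel, computed it for several models, and argued that the proxy score covariance gives these models a bias toward filling gaps. He left open how the V-kernel determines which points are generated, and suggested that its correlations in time might keep samples in boundary regions.

The empirical evidence is mixed. Trained models do place samples between modes \citep{aithal2024}, and recent analyses tie such samples to score errors near boundaries \citep{ashiq2026,garnierbrun2026}. On the other hand, \citet{bertrand2025} find that removing the target noise does not harm image models.

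Existing convergence theory does not decide the matter. With the exact score, trajectories of the probability flow ODE (PF-ODE) are governed by the Voronoi diagram of the data \citep{baptista2025}. They converge to critical points of the distance to the data, and for almost every seed to a training example \citep{liu2026,biccari2026}. Memorization is known to persist when the error of the denoiser tends to zero, either uniformly \citep{wan2025} or, for the stochastic sampler, in a weighted average \citep{liao2026}. The latter work also shows that a small error of constant size can displace the endpoint. Bounds in terms of training error assume that trajectories keep a margin from the boundaries \citep{li2026}. Proxy score noise falls outside these results. It does not vanish on the boundaries, and whether trajectories stay there is the question at issue.

In this paper, we determine what such noise can generate from a finite training set as the time cutoff $\epsilon$ tends to zero. We measure an unbiased ensemble of estimators by its \emph{budget}, the rank of its V-kernel times the largest ratio of its variance to the proxy score's. We prove four things.
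\begin{enumerate}
\item \textbf{White noise generates no new points.} The effective SDE of Vastola's naive estimator converges to a training example almost surely, from every seed and at every noise strength (Prop.~\ref{prop:white}).
\item \textbf{Subexponential budgets generate finitely many points.} If the budget is $e^{o(1/\epsilon^2)}$, then whatever the correlations, every trajectory converges to a training example or to a circumcenter from an explicit finite set (Prop.~\ref{prop:lower}).
\item \textbf{Every other point has an exponential price.} Convergence to $y$ needs a budget of $e^{(\Lambda(y)-o(1))/\epsilon^2}$ along a sequence of cutoffs. Here $\Lambda(y)$ measures how far past its nearest training example one must look to write $y$ as an affine combination of examples (Prop.~\ref{prop:lower}).
\item \textbf{The price is exact.} Gaussian ensembles attain it, at any noise strength, for every point of the data's affine hull (Prop.~\ref{prop:upper}). The circumcenters can also be generated by DSM training of a specially designed linear model (Prop.~\ref{prop:trained}).
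\end{enumerate}
The lower bound does not say that models with generic features fail to fill gaps. Such features carry variance into regions where the target has almost none, and this can make the budget exponentially large or infinite. What the bound shows is that, short of exponential rank, this transport of variance is \emph{necessary}. Noise that keeps the shape of the proxy score covariance is not enough.

Our arguments follow individual trajectories, and the lower bound uses no Gaussian approximation. Its main step is a descent inequality that survives arbitrarily fast pushes across Voronoi boundaries.

\section{Preliminaries}
\label{sec:prelim}

\noindent\textbf{Data distribution.} Unless stated otherwise, $p_{data}$ is uniform on $M\ge2$ distinct points $\mu_1,\dots,\mu_M\in\R^D$, whose diameter is $\Delta$. We make no general position assumption. Let $d(x)$ be the distance from $x$ to the support of $p_{data}$, and define the \emph{excess} of example $m$ at $x$ by
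\[
g_m(x):=\tfrac12|x-\mu_m|^2-\tfrac12d(x)^2\ge0 .
\]

\noindent\textbf{Forward process and proxy score.} We use the EDM process $x\mid x_0,t\sim\mathcal N(x_0,t^2I)$ for $0<t\le T$ \citep{karras2022}. Other isotropic processes reduce to it by rescaling space and time. The posterior probability $w_m(x,t)$ of example $m$ is proportional to $e^{-g_m(x)/t^2}$. Since some excess is zero,
\begin{equation}\label{eq:w}
w_m(x,t)\le e^{-g_m(x)/t^2}.
\end{equation}
Let $\bmu(x,t)$ and $\Sigma(x,t)$ be the posterior mean and covariance of $x_0$. The score is $s=(\bmu-x)/t^2$. The proxy score $\tilde s=(x_0-x)/t^2$ has posterior mean $s$ and covariance $C=\Sigma/t^4$. DSM minimizes $\sum_{n=1}^P\omega_{t_n}|\hat s-\tilde s|^2$ over $P$ independent samples of $(x,x_0,t)$. We assume that the weight $\omega_t$ and the density of $t$ are positive and continuous on $(0,T]$.

\medskip\noindent\textbf{Ensembles and V-kernels.} Write $z=(x,t)$. An \emph{ensemble} is a random estimator $\hat s=s+e/t^2$ whose denoiser error $e(z)$ has mean zero and finite second moments. We require $e$ to be almost surely continuous on $\R^D\times(0,T]$ and locally Lipschitz in $x$. Its V-kernel \citep{vastola2025} is
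\[
V(z;z')=tt'\,\mathrm{Cov}[\hat s(z),\hat s(z')]=\E[e(z)e(z')^\top]/(tt').
\]

\noindent\textbf{Sampling.} Samples are made by running the PF-ODE $dx_t/dt=-t\hat s(x_t,t)$ \citep{song2021} from a seed $x_T$ down to $t=\epsilon$. When the seed is random, it is $\mathcal N(0,T^2I)$ and independent of $e$. In logarithmic time $\tau=\log(T/t)$, with $x(\tau):=x_t$, the ODE reads
\begin{equation}\label{eq:ode}
\frac{dx}{d\tau}=\bmu(x,t)-x+e(x,t).
\end{equation}

\section{Approach: comparing a budget with a price}
\label{sec:approach}

\paragraph{The budget of an ensemble.} Let $\kappa(\epsilon)\in[0,\infty]$ be the least $\kappa$ such that
\[
\mathrm{Cov}[\hat s(z)]\preceq\kappa\,C(z),\qquad\text{equivalently}\qquad\E[e(z)e(z)^\top]\preceq\kappa\,\Sigma(z),
\]
for all $z\in\R^D\times[\epsilon,T]$. Thus $\kappa(\epsilon)\le1$ says that the estimator is nowhere noisier than a single label drawn at the same place. Let $N(\epsilon)$ be the rank of the V-kernel on this set, that is, the dimension of the span in $L^2$ of the random variables $e_i(z)$. A model that is linear in its trained parameters has rank at most their number. When $\kappa(\epsilon)$ and $N(\epsilon)$ are finite for all $\epsilon>0$, we say that the ensemble has \emph{finite budget}, and define its budget and its \emph{exponent} by
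\[
B(\epsilon):=\kappa(\epsilon)N(\epsilon),\qquad\lambda:=\limsup_{\epsilon\to0}\ \epsilon^2\log(1+B(\epsilon)).
\]
The product is the relevant quantity because it controls the error at all points simultaneously. In particular it controls the error along a trajectory, which itself depends on the error.

\begin{lemma}[The budget bounds the whole error field]\label{lem:budget}
For an ensemble with finite budget and each $\epsilon$, there is a random variable $\alpha_\epsilon\ge0$ with $\E\alpha_\epsilon^2=B(\epsilon)$ such that, almost surely, $ee^\top\preceq\alpha_\epsilon^2\,\Sigma$ on all of $\R^D\times[\epsilon,T]$.
\end{lemma}
See Appendix~\ref{app:lower}. In particular $|e|\le\alpha_\epsilon\Delta$ there, so every trajectory exists on $(0,T]$.

\paragraph{The price of a point.} By Eq.~\ref{eq:w}, example $m$ contributes at most about $e^{-g_m(x)/t^2}$ to $\Sigma$. A budget of $e^{\lambda/t^2}$ should therefore let the noise move the denoiser within the affine hull of the examples with $g_m(x)\le\lambda$, and in no other direction. To hold a trajectory still, the denoiser must equal the current position. This suggests defining
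\begin{equation}\label{eq:price}
\G_\lambda:=\big\{y:\ y\in\aff\{\mu_m: g_m(y)\le\lambda\}\big\},\qquad\Lambda(y):=\min\{\lambda\ge0:\ y\in\G_\lambda\},
\end{equation}
with $\Lambda=\infty$ off the affine hull of the data. Each $\G_\lambda$ is closed, since it is the union over index sets $A$ of the closed sets $\{y\in\aff\{\mu_m\}_{m\in A}: \max_{m\in A}g_m(y)\le\lambda\}$.

The points of price zero form the set $\G:=\G_0$. Each is the circumcenter of its nearest examples, that is, the unique point of their affine hull equidistant from them. Hence $|\G|\le2^M-1$. We call these points \emph{Gabriel centers}, since those with two nearest examples are the midpoints of the edges of the Gabriel graph \citep{gabriel1969}. Training examples are Gabriel centers. Replacing the affine hull by the convex hull in the definition of $\G$ would give the critical points of $d$, which can be a strictly smaller set.

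\section{White V-kernels do not generate new points}
\label{sec:white}

We begin with the simplest model of \citet[Prop.~4.1]{vastola2025}, the naive estimator, which draws a fresh label at each sampling step. Its V-kernel is $\kappa t^2C\,\delta(t-t')$. It is not a continuous field, so we study its effective It\^o SDE directly. Allowing the noise strength to depend on time, this SDE is
\begin{equation}\label{eq:sde}
dx=(\bmu-x)\,d\tau+\sqrt{\kappa_t/t}\ \Sigma^{1/2}\,dW_\tau .
\end{equation}
The EDM process gives $\kappa_t=\kappa$. A process with its own clock $t'$ gives $\kappa_t=\kappa\,dt/dt'$, which is of order $1/t$ for the VP-SDE with $\beta_{min}>0$.

\begin{proposition}[The naive estimator returns to the data]\label{prop:white}
Let $x_t$ solve Eq.~\ref{eq:sde} from any fixed seed $x_T$.
\begin{enumerate}[(a)]
\item If $p_{data}$ is any compactly supported distribution and $\kappa_t=\kappa>0$, then
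\[
\E\,d(x_\epsilon)^2\le\frac{D\kappa\epsilon}{4}+\epsilon^2\left[\frac{\E_{x_0\sim p_{data}}|x_T-x_0|^2}{T^2}+\frac{DT}{\kappa}+D\log\frac T\epsilon\right].
\]
\item Suppose the training set is finite, $\kappa_t$ is continuous, $\inf_t\kappa_t/t^3>0$, and $t^2\log\kappa_t\to0$ as $t\to0$. Then $x_\epsilon$ converges to a training example almost surely as $\epsilon\to0$.
\end{enumerate}
\end{proposition}
See Appendix~\ref{app:white} for the proof. Vastola observed that this noise can lower the probability of boundary regions. Part (b) shows that it empties them, even for seeds that the exact PF-ODE would leave on a boundary. We make no claim about the weights that the examples receive. But a nonzero V-kernel, however large, need not produce any new point in the limit.

\section{Correlated V-kernels generate new points at an exact price}
\label{sec:main}

\subsection{A lower bound for arbitrary correlations}

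\begin{proposition}[Gap filling needs an exponential budget]\label{prop:lower}
Fix a finite training set, and consider any ensemble with finite budget and exponent $\lambda$.
\begin{enumerate}[(a)]
\item Almost surely, every trajectory that converges as $\epsilon\to0$ has a limit $y$ with $\Lambda(y)\le\lambda$.
\item For each $r>0$ there is $\lambda_r>0$, depending only on $r$ and the data, with the following property. If $\lambda<\lambda_r$, then almost surely every trajectory satisfies $\limsup_{\epsilon\to0}\dist(x_\epsilon,\G)\le r$. If $\lambda=0$, then almost surely every trajectory converges to a Gabriel center.
\item For each $r>0$ there is $S$, depending only on $r$, $T$ and the data, with the following property. For all $\epsilon\in(0,T)$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every trajectory satisfies
\[
\int_\epsilon^T\mathbf 1\{\dist(x_t,\G)\ge r\}\,\frac{dt}t\ \le\ S\log\Big(2+|x_T|+\log\big(1+B(\epsilon)/\delta\big)\Big).
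\]
\end{enumerate}
\end{proposition}
Part (c) is not asymptotic. It says that a budget $B$ can keep a sample away from the Gabriel centers for only $O(\log\log B)$ octaves of the noise level.

See Appendices~\ref{app:guided} and~\ref{app:lower} for the proof. The difficulty in (b) and (c) is that the velocity in Eq.~\ref{eq:ode} has no uniform bound near boundaries, so the usual compactness argument for passing to a limiting differential inclusion is unavailable. We use instead the fact that large velocities near a Voronoi face are normal to that face. An induction over faces shows that they cannot add up to a macroscopic displacement.

\subsection{Ensembles that attain the bound}

\begin{proposition}[The price can be paid at any noise strength]\label{prop:upper}
Fix a finite training set, $\lambda\ge0$, $\delta\in(0,1)$, and a finitely supported distribution $\nu=\sum_j\nu_j\delta_{y_j}$ on $\G_\lambda$. There are a constant $K$ and disjoint sets of seeds $E_j$, of probability at least $(1-\delta)\nu_j$, such that for every $\kappa>0$ some smooth Gaussian ensemble has the following properties.
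\begin{enumerate}[(i)]
\item $\mathrm{Cov}[\hat s(z)]=\kappa\,C(z)$ for every $z$.
\item $N(\epsilon)\le K(1+1/\kappa)\,e^{\lambda/\epsilon^2}$ for every $\epsilon$.
\item With probability at least $1-\delta$, for every $j$, every trajectory that starts in $E_j$ converges to $y_j$.
\end{enumerate}
\end{proposition}
See Appendix~\ref{app:upper}. We enclose $E_j$ in a tube that shrinks to $y_j$, and divide the wall of the tube into many thin layers. The noise on a layer pushes inward or outward with a Gaussian amplitude of bounded variance. The amplitudes persist in time and are projections of one $N$-dimensional Gaussian vector, so some layer pushes inward with strength of order $\sqrt{\kappa N}$. No trajectory can cross that layer. That small score errors can change the output of an ODE sampler is known \citep[e.g.,][]{li2024}. The point here is to prescribe the output under an exact covariance constraint, with a rank that matches the lower bound. Note that (iii) describes a single draw of the model, and not only the ensemble average.

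Call a distribution $\nu$ \emph{attainable at exponent $\lambda$} if, for every $\delta>0$, there is an ensemble with finite budget and exponent at most $\lambda$ whose sample can be coupled with $Y\sim\nu$ so that, with probability at least $1-\delta$, it converges to a point within $\delta$ of $Y$.

\begin{corollary}[Exact exponent]\label{cor:exact}
For every finite training set and $0\le\lambda<\infty$, a distribution $\nu$ is attainable at exponent $\lambda$ if and only if $\sup_{y\in\supp\nu}\Lambda(y)\le\lambda$. The same holds if only Gaussian ensembles with $\mathrm{Cov}[\hat s]=\kappa C$ are allowed, for any fixed $\kappa>0$.
\end{corollary}
\begin{proof}
If $\nu$ is attainable, Prop.~\ref{prop:lower}(a) gives $\nu\{\dist(\cdot,\G_\lambda)\le\delta\}\ge1-\delta$ for all $\delta$, and $\G_\lambda$ is closed. Conversely, approximate $\nu$ by finitely supported distributions on $\supp\nu$ and apply Prop.~\ref{prop:upper}.
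\end{proof}

These ensembles were written down by hand. At exponent zero, the same behavior can be produced by training.

\begin{proposition}[DSM training can generate the Gabriel centers]\label{prop:trained}
Take $\lambda=0$, and let $\nu,\delta,\kappa,E_j$ be as in Prop.~\ref{prop:upper}. There is an $F$ with the following property. For each large $P$ there are smooth vector-valued features $\psi_1,\dots,\psi_F$, depending on $P$ but not on the $P$ samples, such that the model $\hat s_\theta=s+t^{-2}\sum_k\theta_k\psi_k$, fitted by DSM, satisfies (iii). With probability tending to one over the inputs $(x_n,t_n)$, the ensemble obtained by resampling the labels is unbiased and has $N(\epsilon)\le F$ and $\kappa(\epsilon)\le\kappa$ for all $\epsilon$.
\end{proposition}
See Appendix~\ref{app:trained}. Fitting the same model to the exact score gives $\theta=0$, so its new samples are caused by target noise alone. Because the features vary with $P$, this does not conflict with the vanishing of the V-kernel for fixed features \citep[Sec.~5.1]{vastola2025}.

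\section{The price of a point: consequences and examples}

\noindent\textbf{Three points on a line.} For the data $\{-1,0,1\}$ of \citet[Fig.~2]{vastola2025}, we have $\G=\{0,\pm\frac12,\pm1\}$, and $\Lambda(y)=\big||y|-\frac12\big|$ off the training set. A subexponential budget can add the two midpoints and nothing else. The uniform distribution on $[-1,1]$ has exponent exactly $\frac12$. Within a gap, the most expensive points are those closest to the training examples.

\medskip\noindent\textbf{A square.} For the vertices $(\pm1,\pm1)$, the Gabriel centers are the vertices, the midpoints of the sides, and the origin. Inside the square, $\Lambda(y)=2\max(|y_1|,|y_2|)$. No subexponential budget can generate a full outline or a cross in the limit (compare \citealp[Fig.~3]{vastola2025}).

\medskip\noindent\textbf{Blending in high dimension.} If the examples are orthonormal, the average of any $k$ of them is at squared distance $1-1/k$ from those $k$ and $1+1/k$ from the rest. All $2^M-1$ such averages are therefore Gabriel centers. Equal blends are available at bounded rank, while every unequal blend has an exponential price.

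\medskip\noindent\textbf{Extrapolation far from the data.} For the examples $(\pm1,0)$ and $(0,h)$, the circumcenter $(0,(h^2-1)/2h)$ is a Gabriel center, and it moves off to infinity as $h\to0$. The posterior at this point is uniform for all $t$, so the proxy score covariance need not be small far from the data. By Prop.~\ref{prop:upper}, an unbiased Gaussian ensemble with bounded rank and arbitrarily small $\kappa$ can send nearly all samples there. The benign properties discussed by \citet[Sec.~6]{vastola2025} therefore do not all follow from the shape and size of the pointwise variance.

\section{Discussion}

\noindent\textbf{Correlations in time matter.} Props.~\ref{prop:white} and~\ref{prop:upper} confirm a version of Vastola's suggestion. White noise with the shape of the proxy score covariance cannot hold a sample on a boundary, while persistent noise of the same shape, suitably correlated in space, can. Prop.~\ref{prop:lower} gives the limit of this effect: at subexponential rank it creates finitely many new points.

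\medskip\noindent\textbf{Other local errors.} The proof of Prop.~\ref{prop:lower} uses only second moments of $e$, so it covers biased estimators if the budget is defined through $\E[ee^\top]$. Appendix~\ref{app:guided} also applies to any denoiser $\sum_m\hat w_m\mu_m$ whose weights, possibly negative, sum to one and satisfy $\hat w_m\to0$ uniformly on $\{g_m>\eta\}$ as $t\to0$, for each $\eta>0$. Its trajectories on $(0,T]$ converge to Gabriel centers as well. Smoothing the score at a fixed spatial scale, which generates other barycenters \citep{scarvelis2023}, violates this condition.

\medskip\noindent\textbf{Limitations.} We study the continuous-time PF-ODE with isotropic forward noise, and our constants depend on the training set. The exact exponent concerns samples that converge as $\epsilon\to0$. At one fixed cutoff, a sample may be caught in transit between Gabriel centers. Prop.~\ref{prop:lower}(c) limits the range of such cutoffs but does not exclude them, so our results do not contradict experiments at a fixed cutoff. Finally, our extremal ensembles oscillate very rapidly in space. They show that rank and variance alone cannot give a better bound, and are not meant as models of trained networks.

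\appendix

\section{Paths pushed across boundaries}
\label{app:guided}

This appendix is deterministic. We study paths that follow the exact dynamics along each Voronoi face but may move arbitrarily across it.

\subsection{Definition of a guided path}

We need the Voronoi diagram ($\vartheta=1$) and also its limit when seen from far away ($\vartheta=0$). For $\vartheta\in\{0,1\}$ put
\[
\ell_m(x)=x\cdot\mu_m-\tfrac\vartheta2|\mu_m|^2,\qquad g^\vartheta_m=\max_n\ell_n-\ell_m,\qquad f(x)=\min_m\tfrac12|x-\vartheta\mu_m|^2,
\]
and let $A(y)=\{m:g_m^\vartheta(y)=0\}$. For a nonempty index set $A$, let $\Pi_A$ be the orthogonal projection onto the orthogonal complement of $\{\mu_m-\mu_n:m,n\in A\}$. Put
\[
u_A(x)=\Pi_A(x-\vartheta\mu_{m_0}),
\]
which does not depend on the choice of $m_0\in A$. For $\vartheta=1$ we have $g_m^1=g_m$, $f=d^2/2$, and $|u_A(x)|=\dist(x,\aff\{\mu_m\}_{m\in A})$. We take $\vartheta=1$ unless we say otherwise.

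A continuous path $x(\tau)$ is \emph{$\eta$-guided} if the following holds for every nonempty $A$ and every interval $[a,b]$ of length at most one in its domain:
\begin{equation}\label{eq:guided}
g^\vartheta_m(x(\tau))>\eta\ \ \text{for all }m\notin A,\ \tau\in[a,b]\quad\Longrightarrow\quad\big|u_A(x(b))-e^{-(b-a)}u_A(x(a))\big|\le\eta .
\end{equation}
This property passes to subintervals, and it becomes stronger as $\eta$ decreases.

\subsection{The descent inequality}

\begin{lemma}\label{lem:descent}
Let $\vartheta\in\{0,1\}$, let $\mathcal K$ be compact, and let $L\ge1$ bound every $|u_A|$ on $\mathcal K$. Let $h$ be continuous with $h(y)\le|u_{A(y)}(y)|^2$ on $\mathcal K$. For each $\zeta>0$ there is $\eta>0$ such that every $\eta$-guided path $x:[a,b]\to\mathcal K$ with $b-a\le1$ satisfies
\begin{equation}\label{eq:descent}
|x(b)-x(a)|\le L(b-a)+\zeta,\qquad f(x(b))-f(x(a))+\int_a^bh(x)\,d\tau\le\zeta .
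\end{equation}
\end{lemma}

\begin{proof}
Subtracting an arbitrarily small constant from $h$, we may assume that $h(y)<|u_{A(y)}(y)|^2$ on $\mathcal K$. Call a compact subset of $\mathcal K$ \emph{good} if the conclusion holds, for every $\zeta$, for paths in that subset. When a path is cut into pieces, the errors in Eq.~\ref{eq:descent} at worst add.

\emph{Step 1: a compact set $\mathcal K'\subset\mathcal K$ is good if each of its points is the center of a closed ball $U$ with $U\cap\mathcal K$ good.} By compactness there are finitely many such balls and a radius $r_0>0$ such that the closed $r_0$-ball around each point of $\mathcal K'$ lies in one of them. Take $\zeta'\le r_0/2$, and take $\eta$ so that Eq.~\ref{eq:descent} holds with error $\zeta'$ in each of these balls. Cut a path in $\mathcal K'$ whenever it first reaches distance $r_0$ from its position at the previous cut. Each piece lies in one ball. By the first inequality, each piece but the last has duration at least $r_0/2L$. The total error is thus at most $(2L/r_0+1)\zeta'$, which can be made arbitrarily small.

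\emph{Step 2: every $y\in\mathcal K$ is the center of such a ball.} We use induction on the size of $A:=A(y)$. Choose a closed ball $U$ around $y$ and $\eta_0\in(0,1]$ such that, on $U\cap\mathcal K$, we have $h\le|u_A|^2$ and $g_m^\vartheta>\eta_0$ for all $m\notin A$. Let
\[
\mathcal F=\{x:\ell_m(x)=\ell_n(x)\text{ for all }m,n\in A\}=y+\operatorname{range}\Pi_A .
\]
If $x\in U\cap\mathcal K$ is not in $\mathcal F$, then $A(x)$ is a proper subset of $A$. By the induction hypothesis and Step 1, the set $\mathcal K_r=\{x\in U\cap\mathcal K:\dist(x,\mathcal F)\ge r\}$ is good for every $r>0$. When $|A|=1$ this set is empty, which starts the induction.

Consider an $\eta$-guided path in $U\cap\mathcal K$, with $\eta\le\eta_0$, that does not stay in $\mathcal K_r$. Let $a'$ and $b'$ be the \emph{first} and \emph{last} times at which $\dist(x,\mathcal F)\le r$. Each of the pieces $[a,a']$ and $[b',b]$ is a single time or lies in $\mathcal K_r$. On $[a',b']$ put $u(\tau)=u_A(x(\tau))$. Eq.~\ref{eq:guided} gives $|u(\tau)-e^{-(\tau-a')}u(a')|\le\eta$, and hence
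\[
|u(b')-u(a')|\le L(b'-a')+\eta,\qquad\tfrac12|u(b')|^2-\tfrac12|u(a')|^2+\int_{a'}^{b'}|u|^2\,d\tau=O(\eta).
\]
Here and in the rest of this proof, implied constants depend only on $\mathcal K$ and the data. On $U\cap\mathcal K$ we have
\[
f(x)=\tfrac12|u_A(x)|^2+\min_{m\in A}\tfrac12|(I-\Pi_A)(x-\vartheta\mu_m)|^2,\qquad|(I-\Pi_A)(x-y)|=\dist(x,\mathcal F).
\]
The values of $(I-\Pi_A)x$ at $a'$ and $b'$ therefore differ by at most $2r$, and the values of the minimum differ by $O(r)$. Since $h\le|u_A|^2$, the middle piece satisfies Eq.~\ref{eq:descent} with error $O(\eta+r)$. Choosing first $r$ and then $\eta$ small makes the errors of all three pieces small. So $U\cap\mathcal K$ is good.

Steps 1 and 2 together show that $\mathcal K$ is good.
\end{proof}

\subsection{Guided paths are confined}

\begin{lemma}\label{lem:confine}
There is $R_0$, depending only on the data, such that every $\eta$-guided path with $\eta\ge1$ satisfies
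\[
|x(\tau)|\le2\max\big\{0.9^{\lfloor\tau-a\rfloor}|x(a)|,\ R_0\eta\big\}\qquad\text{for }\tau\ge a .
\]
\end{lemma}

\begin{proof}
Let $R_\mu=\max_m|\mu_m|$. We have $g^1_m\ge g^0_m-R_\mu^2/2$, and the two versions of $u_A$ differ by a constant vector of norm at most $R_\mu$. For $\vartheta=0$, both $g_m^0$ and $u_A$ are positively homogeneous. Hence, for any $R>0$, the path $\tilde x=x/R$ is $\eta'$-guided for $\vartheta=0$, where $\eta'=(\eta+R_\mu+R_\mu^2)/R$.

For $\vartheta=0$, the products $y\cdot\mu_m$ agree for all $m\in A(y)$, so $u_{A(y)}(y)=y$. Apply Lemma~\ref{lem:descent} to the ball of radius $2$, with $h(y)=|y|^2$ and $\zeta=1/12$. If $R\ge R_0\eta$ and $R_0$ is large enough, it gives
\[
|\tilde x(b)|^2+2\int_{a'}^b|\tilde x|^2\,d\tau\le|\tilde x(a')|^2+\tfrac16
\]
on each interval $[a',b]$ of length at most one on which $|\tilde x|\le2$.

Suppose $|\tilde x(a)|\le1$. Taking $a'=a$ shows that $|\tilde x|$ cannot reach $2$ by time $a+1$. If the path is defined up to that time, it also gives $\int_a^{a+1}|\tilde x|^2\le7/12$. Taking next a time $a'$ with $|\tilde x(a')|^2\le7/12$ gives $|\tilde x(a+1)|^2\le3/4<0.9^2$. Use this with $R=\max\{|x(a)|,R_0\eta\}$ and iterate.
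\end{proof}

\subsection{Guided paths rarely leave the Gabriel centers}

The next step is a Lyapunov argument of a kind that is standard in stochastic approximation \citep{benaim2005}.

\begin{lemma}\label{lem:rare}
Let $\mathcal K_0=\{|x|\le2R_0\}$. For each $r>0$ there are $\eta_r\in(0,1]$ and $S_r<\infty$ such that, for every $\eta_r$-guided path in $\mathcal K_0$, the times at which $\dist(x,\G)\ge r$ are covered by $S_r$ intervals of length $2$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:descent} on $\mathcal K_0$, with a small $\zeta$ and with
\[
h(y)=\min_A\Big(|u_A(y)|^2+\max_{m\in A}g_m(y)\Big).
\]
This function is continuous, is at most $|u_{A(y)}(y)|^2$, and is positive off $\G$.

Call a time $a$ \emph{bad} if $\dist(x(a),\G)\ge r$. Let $\tau_0=\min\{1,r/4L\}$, and let $h_r>0$ bound $h$ from below on the part of $\mathcal K_0$ at distance at least $r/2$ from $\G$. Put $\Delta_f=h_r\tau_0/2$ and take $\zeta\le\min\{r/4,\Delta_f\}$. Suppose that $a$ is bad and that the path is defined on $[a,a+\tau_0]$. By Eq.~\ref{eq:descent}, the path stays at distance at least $r/2$ from $\G$ on this interval, and $f$ drops by at least $\Delta_f$.

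The set $f(\G)$ is finite. So there is a finite family $\mathcal J$ of closed intervals of positive length, all disjoint from $f(\G)$, such that every subinterval of $[0,\max_{\mathcal K_0}f]$ of length $\Delta_f$ contains one of them. For $J\in\mathcal J$, let $h_J>0$ bound $h$ from below on $\mathcal K_0\cap f^{-1}(J)$. If $f(x(\tau))$ crosses $J$ upward, there is a time interval, of some length $l$, on which it stays in $J$ and goes from the lower end to the upper end. Cutting this interval into at most $l+1$ pieces of length at most one gives
\[
|J|\le-h_Jl+\zeta(l+1).
\]
This is impossible once $\zeta<\min_{J}\min\{h_J,|J|\}$. Fix such a $\zeta$ and the corresponding $\eta_r\le1$.

No member of $\mathcal J$ is crossed upward, so each is crossed downward at most once. Every drop crosses some member. Hence a set of bad times with mutual distances at least $\tau_0$ has at most $|\mathcal J|+1$ elements, where the extra one allows for the end of the path. Every bad time is within $\tau_0$ of a maximal such set.
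\end{proof}

\begin{corollary}\label{cor:guided}
If a continuous path on $[0,\infty)$ is $\eta_r$-guided from some time on, then $\limsup_{\tau\to\infty}\dist(x(\tau),\G)\le r$. If for every $\eta>0$ it is $\eta$-guided from some time on, then it converges to a point of $\G$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:confine} with $\eta=1$, the path eventually stays in $\mathcal K_0$, and then Lemma~\ref{lem:rare} applies. A continuous path whose distance to a finite set tends to zero converges.
\end{proof}

\section{Lower bound: details}
\label{app:lower}

In this appendix, we show that a bound on the budget makes trajectories guided, and deduce Prop.~\ref{prop:lower}.

\subsection{Proof of Lemma~\ref{lem:budget}}

Let $\gamma_1,\dots,\gamma_N$, with $N=N(\epsilon)$, be an $L^2$-orthonormal basis of the span of the $e_i(z)$. For each $z$, almost surely $e(z)=\sum_k\gamma_kv_k(z)$, where the $v_k(z)$ are deterministic vectors with $\sum_kv_kv_k^\top=\E[ee^\top]\preceq\kappa(\epsilon)\Sigma$. By Cauchy--Schwarz,
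\[
(n\cdot e(z))^2\le|\gamma|^2\kappa(\epsilon)\,n^\top\Sigma(z)n\qquad\text{for all }n\in\R^D .
\]
Almost surely this holds on a countable dense set of $z$, and so everywhere by continuity. Take $\alpha_\epsilon^2=\kappa(\epsilon)|\gamma|^2$. \qed

\subsection{Proof of Prop.~\ref{prop:lower}}

Suppose that $g_m(x)>\eta$ for all $m\notin A$, and let $m_0\in A$. Since $\Pi_A(\mu_m-\mu_{m_0})=0$ for $m\in A$, Eq.~\ref{eq:w} gives
\begin{equation}\label{eq:small}
|\Pi_A(\bmu-\mu_{m_0})|\le M\Delta e^{-\eta/t^2},\qquad\tr(\Pi_A\Sigma\Pi_A)\le\sum_mw_m|\Pi_A(\mu_m-\mu_{m_0})|^2\le M\Delta^2e^{-\eta/t^2}.
\end{equation}
If also $ee^\top\preceq\alpha^2\Sigma$ at this point, then $|\Pi_Ae|^2\le\alpha^2\tr(\Pi_A\Sigma\Pi_A)$. Along a trajectory of Eq.~\ref{eq:ode}, we therefore have
\begin{equation}\label{eq:residual}
\Big|\frac{d}{d\tau}u_A(x)+u_A(x)\Big|=|\Pi_A(\bmu-\mu_{m_0}+e)|\le M\Delta(1+\alpha)\,e^{-\eta/2t^2}.
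\end{equation}
Integrating, the trajectory is $\eta$-guided on any range of times on which the right side is at most $\eta$.

\paragraph{Parts (a) and (b).} We may assume $\lambda<\infty$. Let $\epsilon_i=i^{-1/2}$. By Markov's inequality and the Borel--Cantelli lemma, almost surely $\alpha_{\epsilon_i}^2\le i^2(1+B(\epsilon_i))$ for all large $i$. For $t\in[\epsilon_i,\epsilon_{i-1}]$ we may thus use $\alpha=\alpha_{\epsilon_i}\le e^{(\lambda+o(1))/2t^2}$ in Eq.~\ref{eq:residual}. On this event, which does not involve the seed, the right side of Eq.~\ref{eq:residual} tends to zero for every $\eta>\lambda$. Part (b) follows from Corollary~\ref{cor:guided}, with $\lambda_r=\eta_r$.

For (a), suppose $x(\tau)\to y$. Let $A=\{m:g_m(y)\le\lambda\}$, and choose $\eta>\lambda$ with $g_m(y)>\eta$ for all $m\notin A$. Then Eq.~\ref{eq:residual} applies at all late times, so $\frac d{d\tau}u_A(x)\to-u_A(y)$. Since $u_A(x(\tau))$ converges, $u_A(y)=0$. This says that $y\in\G_\lambda$.

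\paragraph{Part (c).} With probability at least $1-\delta$ we have $\alpha_\epsilon^2\le B(\epsilon)/\delta$. Put $Q=2+|x_T|+\log(1+B(\epsilon)/\delta)$, so that $\log(1+\alpha_\epsilon)\le Q$ on this event. Below, $c$ denotes constants that depend only on $r$, $T$ and the data.

By Eq.~\ref{eq:residual}, the trajectory on $[\epsilon,T]$ is $\eta$-guided for
\[
\eta=1+2T^2\log\big(1+M\Delta(1+\alpha_\epsilon)\big)\le cQ .
\]
Lemma~\ref{lem:confine} then gives $|x_t|\le cQ$ throughout. By Eq.~\ref{eq:residual} again, the part of the trajectory with $t^{-2}\ge cQ$ is $\eta_r$-guided. That part, if nonempty, begins by logarithmic time $c\log Q$. By Lemma~\ref{lem:confine} with $\eta=1$, after a further time $c\log Q$ the trajectory stays in $\mathcal K_0$. From then on, Lemma~\ref{lem:rare} bounds the time spent at distance at least $r$ from $\G$ by $2S_r$. The three contributions sum to at most $S\log Q$. \qed

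\section{Gaussian ensembles that attain the bound: details}
\label{app:upper}

In this appendix, we prove Prop.~\ref{prop:upper}. The functions $\bmu$ and $\Sigma$ depend only on the projection of $x$ onto the affine hull of the data. We will choose $e$ to depend only on this projection and to be parallel to the hull. The normal component of $x$ then decays like $e^{-\tau}$. So we may assume that the hull is all of $\R^D$ and that the seed has a Gaussian density. Then $\Sigma$ is positive definite everywhere. We take the $y_j$ distinct and all $\nu_j>0$. Constants in this appendix may depend on the data, $T,\lambda,\nu$ and $\delta$, but not on $\kappa$, $t$ or $\epsilon$.

\subsection{Disjoint shrinking tubes}

Choose a direction $n_0$ and an ordering with $n_0\cdot y_1<n_0\cdot y_2<\cdots$. Cut $\R^D$ by hyperplanes normal to $n_0$ into open slabs, in the same order, with seed probabilities $\nu_1,\nu_2,\dots$. In the $j$th slab choose a compact set $E_j$ of probability at least $(1-\delta)\nu_j$. Choose also a smooth function $\rho_j^0:\R^D\to[0,1]$ that equals $1$ on $E_j$ and has compact support in the slab.

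Let $A_j=\{m:g_m(y_j)\le\lambda\}$ and $\Pi_j=\Pi_{A_j}$. Define the invertible affine maps
\[
\Gamma_{j,t}(\xi)=y_j+\frac tT\big(\Pi_j+\beta(t)(I-\Pi_j)\big)(\xi-y_j).
\]
Here $\beta:(0,T]\to(0,1]$ is smooth, equals $1$ for $t\ge t_1$, and equals $t/t_1$ for $t\le t_1/2$. We take $t_1<T$ so small that the closed balls around the $y_j$ of radii $(t_1/T)\max_{\xi\in\supp\rho_j^0}|\xi-y_j|$ are disjoint.

The $j$th \emph{tube} is the set of $(x,t)$ with $x\in\Gamma_{j,t}(\supp\rho_j^0)$. The tubes are disjoint: for $t\ge t_1$ their sections are strictly ordered along $n_0$, and for $t\le t_1$ they lie in disjoint balls. On the $j$th tube,
\begin{equation}\label{eq:tube}
|x-y_j|=O(t),\qquad|(I-\Pi_j)(x-y_j)|=O(t^2).
\end{equation}
In logarithmic time, the curve $x=\Gamma_{j,t}(\xi)$ has velocity $\mu_j^*-x$, where
\[
\mu_j^*(x,t)=y_j-\frac{t\beta'(t)}{\beta(t)}(I-\Pi_j)(x-y_j).
\]
The function $\rho_j(x,t)=\rho_j^0(\Gamma_{j,t}^{-1}x)$ is constant along these curves. Along a trajectory of Eq.~\ref{eq:ode}, it therefore satisfies
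\begin{equation}\label{eq:rho}
\frac{d\rho_j}{d\tau}=\nabla\rho_j\cdot(\bmu-\mu_j^*+e).
\end{equation}

\subsection{The drift to be overcome}

We claim that on the $j$th tube, for all $n\in\R^D$,
\begin{equation}\label{eq:cost}
|n\cdot(\bmu-\mu_j^*)|\le K_1e^{\lambda/2t^2}\,(n^\top\Sigma n)^{1/2}.
\end{equation}
For $m\in A_j$ and any index $k$,
\[
t^2\log(w_k/w_m)=g_m(y_j)-g_k(y_j)+(x-y_j)\cdot(\mu_k-\mu_m).
\]
If $k\in A_j$, the right side is at most $\lambda+O(t^2)$ by Eq.~\ref{eq:tube}. If $k\notin A_j$, it is at most $-c+c't\le c'^2t^2/4c$ for constants $c,c'>0$. Summing over $k$ gives $1/w_m=O(e^{\lambda/t^2})$.

Since $y_j\in\G_\lambda$, the point $\mu_j^*$ lies in $\aff\{\mu_m\}_{m\in A_j}$, and it is bounded on the tube. So $\mu_j^*=\sum_{m\in A_j}\pi_m\mu_m$ with bounded real coefficients that sum to one. By Cauchy--Schwarz,
\[
|n\cdot(\mu_j^*-\bmu)|=\Big|\sum_{m\in A_j}\pi_m\,n\cdot(\mu_m-\bmu)\Big|\le\Big(\sum_{m\in A_j}\frac{\pi_m^2}{w_m}\Big)^{1/2}(n^\top\Sigma n)^{1/2},
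\]
which proves Eq.~\ref{eq:cost}.

\subsection{Definition of the ensemble}

Let $\rho=\sum_j\rho_j$. The critical values of the $\rho_j^0$ in $[\frac14,\frac34]$ form a compact set, which is null by Sard's theorem. Choose an open interval $\mathcal I\subset[\frac14,\frac34]$ that avoids them. On $\{\rho\in\mathcal I\}$ we have $\nabla\rho\ne0$, and
\[
v=\frac{\Sigma\nabla\rho}{(2\,\nabla\rho^\top\Sigma\nabla\rho)^{1/2}}
\]
is a smooth vector field. By Cauchy--Schwarz, $vv^\top\preceq\Sigma/2$.

If $\lambda>0$, define time windows $W_i=\{t:i\le t^{-2}-T^{-2}\le i+1\}$ for $i\ge0$. Let $\chi_i(t)\in[0,1]$ be smooth, equal to $1$ on $W_i$, and zero where $t^{-2}-T^{-2}\le i-1$. If $\lambda=0$, use only $i=0$, with $W_0=(0,T]$ and $\chi_0=1$. In both cases $K_1e^{\lambda/2t^2}\le K_2e^{\lambda i/2}$ on $W_i$. For a large constant $K_3$, put
\[
N_i=\big\lceil K_3(1+1/\kappa)e^{\lambda i}\big\rceil .
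\]
Choose disjoint open intervals $\mathcal I_i\subset\mathcal I$, with $\mathcal I_{i+1}$ below $\mathcal I_i$. Let $\phi_i:\R\to\R^{N_i}$ be a smooth curve with $|\phi_i|\le1$ and compact support in $\mathcal I_i$, passing through every point of a finite $1$-net of the unit sphere. Then
\begin{equation}\label{eq:net}
\max_\rho\ \gamma\cdot\phi_i(\rho)\ge|\gamma|/2\qquad\text{for every }\gamma\in\R^{N_i}.
\end{equation}
Take independent standard Gaussian vectors $\gamma_i\in\R^{N_i}$ and $\gamma_*\in\R^D$, and define
\[
Z=\sum_i\chi_i(t)\,\gamma_i\cdot\phi_i(\rho),\qquad\sigma^2=\E Z^2,\qquad e=\sqrt\kappa\,\Big[Zv+(\Sigma-\sigma^2vv^\top)^{1/2}\gamma_*\Big].
\]
Terms containing $v$ are set to zero where $\rho\notin\mathcal I$.

The supports of the $\phi_i$ are disjoint, so $\sigma^2\le1$, and the matrix under the root is at least $\Sigma/2$. For $t\ge\epsilon$, only the indices $i\le\epsilon^{-2}+1$ contribute. Hence $e$ is a smooth centered Gaussian field with $\E[ee^\top]=\kappa\Sigma$, which is (i). Its rank on $t\ge\epsilon$ is at most $D$ plus the sum of the contributing $N_i$. This sum is geometric if $\lambda>0$ and has one term if $\lambda=0$, which gives (ii).

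\subsection{Trajectories cannot leave their tubes}

By Markov's and Chebyshev's inequalities, the event
\[
|\gamma_*|^2\le2D/\delta,\qquad|\gamma_i|^2\ge N_i/4\ \text{ for all }i
\]
fails with probability at most $\delta/2+\sum_i4/N_i$. We take $K_3$ so large that $\sum_i4/N_i\le\delta/2$. On this event, Eq.~\ref{eq:net} provides levels $\rho_i^*\in\mathcal I_i$ with $\gamma_i\cdot\phi_i(\rho_i^*)\ge\sqrt{N_i}/4$.

Suppose that a trajectory has $\rho_j=\rho_i^*$ at a time $t\in W_i$. Put $q=(\nabla\rho^\top\Sigma\nabla\rho)^{1/2}>0$. Then $\nabla\rho\cdot v=q/\sqrt2$ and $|(\Sigma-\sigma^2vv^\top)^{1/2}\nabla\rho|\le q$. By Eqs.~\ref{eq:rho} and~\ref{eq:cost},
\begin{equation}\label{eq:barrier}
\frac{d\rho_j}{d\tau}\ge q\Big[\sqrt{\kappa N_i/32}-\sqrt{2\kappa D/\delta}-K_2e^{\lambda i/2}\Big].
\end{equation}
Since $\kappa N_i\ge K_3(1+\kappa)e^{\lambda i}$, the right side is positive for all $i$ and $\kappa$ when $K_3$ is large. So during $W_i$, no trajectory can reach the level $\rho_j=\rho_i^*$ from above.

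A trajectory that starts in $E_j$ starts at $\rho_j=1$, and $1>\rho_0^*>\rho_1^*>\cdots>0$. By induction on $i$, it satisfies $\rho_j>\rho_i^*$ throughout $W_i$. It therefore stays in the $j$th tube, and by Eq.~\ref{eq:tube} it converges to $y_j$. This is (iii). \qed

\section{A trained linear model: details}
\label{app:trained}

In this appendix, we prove Prop.~\ref{prop:trained}. Take $\rho$, $v$ and $F=N_0$ from Appendix~\ref{app:upper} with $\lambda=0$, viewing $\rho$ and $v$ as functions on the original space. The number $F$ does not depend on the interval $\mathcal I_0$. Among $P^2$ disjoint open subintervals of $\mathcal I$, there is one in which $\rho$ of a training input falls with probability at most $P^{-2}$. Use it as $\mathcal I_0$.

Choose nonzero smooth fields $a_1,\dots,a_F$, independent of $P$ and parallel to the data's affine hull. Give them disjoint compact supports in $\R^D\times(0,T)$ that avoid the tubes. Define
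\[
\psi_k=a_k+\sqrt{\kappa P}\ \phi_{0,k}(\rho)\,v .
\]
With probability tending to one, no input $z_n$ has $\rho(z_n)\in\mathcal I_0$, and each $a_k$ is nonzero at some input. On this event, with $\tilde\omega=\omega_t/t^4$, the unique DSM minimizer is
\[
\hat\theta_k=\frac{\sum_n\tilde\omega_n\,a_k(z_n)\cdot\big(x_{0,n}-\bmu(z_n)\big)}{\sum_n\tilde\omega_n|a_k(z_n)|^2}.
\]
Given the inputs, the $\hat\theta_k$ are centered and independent. By the law of large numbers, $P$ times the conditional variance of $\hat\theta_k$ converges in probability to
\[
\E[\tilde\omega^2a_k^\top\Sigma a_k]\big/\big(\E[\tilde\omega|a_k|^2]\big)^2>0 .
\]
Rescale $a_k$ so that this limit is one. Then $\sqrt P\hat\theta\to\mathcal N(0,I_F)$ in distribution, by the central limit theorem.

In the tubes, $e=\sqrt\kappa\,(\sqrt P\hat\theta\cdot\phi_0(\rho))\,v$, whose conditional covariance is at most $(1+o(1))\kappa\Sigma/2$. On $\supp a_k$, the conditional covariance is $(1+o(1))a_ka_k^\top/P$. This is at most $\kappa\Sigma$ for large $P$, because $\Sigma$ is bounded below on compact sets in the directions of the hull. Elsewhere $e=0$. This proves the claims about bias, rank and variance.

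Finally, $|\sqrt P\hat\theta|^2\ge F/4$ with probability at least $1-\delta/2-o(1)$. On this event, the argument around Eq.~\ref{eq:barrier} applies with $\gamma_0=\sqrt P\hat\theta$ and $\gamma_*=0$, and gives (iii). \qed

\section{White V-kernels: details}
\label{app:white}

In this appendix, we prove Prop.~\ref{prop:white}. The range of $\Sigma$ is always the direction space of the data's affine hull, so $\Sigma^{1/2}$ is smooth. Both it and $\bmu$ are bounded. Eq.~\ref{eq:sde} therefore has a unique solution, with finite moments on bounded intervals of $\tau$.

We use the free energy
\[
\Phi(x,t)=-t^2\log\int e^{-|x-x_0|^2/2t^2}\,p_{data}(dx_0)\ \ge\ \tfrac12d(x)^2 ,
\]
versions of which are used by \citet{liu2026} and \citet{liao2026}. Differentiation gives
\begin{equation}\label{eq:Phi}
\nabla\Phi=x-\bmu,\qquad\nabla^2\Phi=I-\Sigma/t^2,\qquad\partial_\tau\Phi=-2\Phi+|x-\bmu|^2+\tr\Sigma\le0 .
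\end{equation}
The last expression is nonpositive because it equals $-2t^2$ times the relative entropy of the posterior with respect to $p_{data}$.

\subsection{Compactly supported data}

Let $s_1,\dots,s_D$ be the eigenvalues of $\Sigma$. By It\^o's formula and Eq.~\ref{eq:Phi}, the drift of $\Phi$ along Eq.~\ref{eq:sde} is
\[
-2\Phi+\sum_{i=1}^D\Big[\Big(1+\frac\kappa{2t}\Big)s_i-\frac{\kappa}{2t^3}s_i^2\Big]\ \le\ -2\Phi+\frac{Dt(2t+\kappa)^2}{8\kappa},
\]
where we maximized each quadratic in $s_i$. Hence $\frac d{d\tau}\E[\Phi/t^2]\le D(2t+\kappa)^2/(8\kappa t)$. Integrating, with $d\tau=-dt/t$,
\[
\frac{\E\Phi(x_\epsilon,\epsilon)}{\epsilon^2}\le\frac{\Phi(x_T,T)}{T^2}+D\Big[\frac T{2\kappa}+\frac12\log\frac T\epsilon+\frac\kappa{8\epsilon}\Big].
\]
Part (a) follows from $d^2\le2\Phi$ and from Jensen's inequality, which gives $2\Phi(x_T,T)\le\E_{x_0}|x_T-x_0|^2$.

\subsection{Finite training sets}

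We use three standard facts about a continuous local martingale \citep[Chs.~IV and~V]{revuz1999}. Almost surely, it is constant on every interval on which its quadratic variation is constant. It converges almost surely if its total quadratic variation is finite. And it tends to $-\infty$ with probability zero.

Fix a nonempty $A$, an index $m_0\in A$, and a rational $\eta>0$. Define
\[
Y(\tau)=\int_0^\tau\mathbf 1\{g_m(x)>\eta\text{ for all }m\notin A\}\ \Pi_A\Big[(\bmu-\mu_{m_0})\,d\tau'+\sqrt{\kappa_t/t}\,\Sigma^{1/2}dW\Big].
\]
By Eq.~\ref{eq:small} and $t^2\log\kappa_t\to0$, the drift of $Y$ is absolutely integrable and its total quadratic variation is bounded. So $Y$ converges almost surely. On any interval $[a,b]$ on which the indicator equals one, integration by parts gives
\[
\big|u_A(x(b))-e^{-(b-a)}u_A(x(a))\big|=\Big|\int_a^be^{-(b-\tau)}dY\Big|\le2\sup_{\tau\ge a}|Y(\tau)-Y(a)| ,
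\]
which tends to zero as $a\to\infty$. There are countably many pairs $(A,\eta)$. So almost surely, for every $\eta>0$, the path is $\eta$-guided from some time on. By Corollary~\ref{cor:guided}, it converges to a point of $\G$.

It remains to exclude each of the finitely many $y\in\G$ with $d(y)>0$. Let $\Psi=\frac12|x-y|^2-\Phi$. By Eq.~\ref{eq:Phi}, the drift of $\Psi$ is at least
\[
(\bmu-y)\cdot(\bmu-x)+\frac{\kappa_t}{2t^3}\tr(\Sigma^2).
\]
On the event $x(\tau)\to y$, this is at least $|\bmu-x|^2+c(\tr\Sigma)^2-o(1)$ for a constant $c>0$. The sum $|\bmu-x|^2+\tr\Sigma$ is the posterior mean of $|x-x_0|^2$, so it is at least $d(x)^2$, which tends to $d(y)^2>0$. The drift of $\Psi$ is therefore eventually bounded below by a positive constant.

But $\Psi$ converges on the same event, because $0\le\Phi-d^2/2\le t^2\log M$. The martingale part of $\Psi$ must then tend to $-\infty$, so the event has probability zero. This proves (b). \qed

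\end{document}
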